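# A Short Proof of the Dual Approximation Theorem for the Class-Constrained Multiple Knapsack Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *class-constrained multiple knapsack problem* (*CMKP*), items of unit size and unit value, of $M$ types, are packed into $N$ knapsacks. Each knapsack has a volume and a number of compartments, which bounds the number of types it can hold. Shachnai and Tamir proved that, with one extra compartment per knapsack, a polynomial time algorithm can pack as many items as an optimal solution of the original instance. We give a short proof of this theorem. The algorithm sorts the types once and applies a single rule to the knapsacks, in any order, in $O(M\log M+MN)$ steps. Its analysis is one recurrence with two cases. The same rule gives a short proof of their second theorem: all items can be packed without extra compartments if their number equals the total volume, volumes are proportional to compartment numbers, and there are at least $M+N-1$ compartments.

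**Key Words.** Knapsack, Class constraints, Dual approximation, Moving window, Data placement.

## 1. Introduction

**1.1. *Problem Statement.*** An instance of the CMKP consists of disjoint sets $U_1,\dots,U_M$ of items, one for each type, and knapsacks $K_1,\dots,K_N$. We write $U$ for the union of the sets. All items have unit size and unit value. Knapsack $K_j$ has volume $V_j$ and $C_j$ compartments, both positive integers.

A *placement* assigns some of the items to knapsacks. It is *legal* if each $K_j$ receives at most $V_j$ items, of at most $C_j$ types. Its *utilization* is the number of items assigned, and $\mathrm{OPT}$ denotes the largest utilization of a legal placement. A legal placement is *perfect* if it packs every item and fills every knapsack.

**1.2. *Storage Management.*** The problem was introduced by Shachnai and Tamir [7] as a model of video servers. A type is a file, its items are the requests for that file, and a knapsack is a disk that can store $C_j$ files and serve $V_j$ requests. Computing $\mathrm{OPT}$ is NP-hard [7]. Their dual approximation theorem says that room for one more file on each disk lets an efficient algorithm match the optimum.

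**1.3. *Related Work.*** The theorems proved here are Theorems 4.1 and 3.2 of [7]. The idea of moving a window along a sorted list of sets also comes from that paper.

The proof of Theorem 4.1 in [7] is the only earlier proof known to us. Its algorithm sorts the knapsacks by $V_j/C_j$, postpones some of them, alternates between two filling procedures, and takes $O(M^2N^2)$ steps. Its analysis distinguishes four stages and follows the holes that packed sets leave in the list. The counting bound in our Section 2.1 is used there for one particular family of knapsacks (Lemma 4.3 of [7]).

Golubchik et al. [4] studied the window algorithm without extra compartments, for identical knapsacks and for uniform ratios $V_j/C_j$. They obtained a tight bound on the fraction of items packed, and a near-linear time implementation. Kashyap and Khuller [6] considered files of different sizes. More recently, Chen et al. [2] used windows of consecutive items to round a linear program, one knapsack at a time, for a bottleneck knapsack problem.

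For a window of width one, our step replaces two adjacent numbers $x>v\ge y$ by $x+y-v$. This operation, analyzed through prefix sums, is familiar from preemptive scheduling on uniform machines (Gonzalez and Sahni [5]; see Ebenlendr and Sgall [3] for jobs in arbitrary order). It also appears in Chan and Li's construction of a symmetric matrix with prescribed diagonal and spectrum [1]. Our analysis carries that point of view over to wider windows and to knapsacks that cannot be filled.

**1.4. *Our Results.*** We give self-contained proofs of the following statements.

- For every instance, a placement with at most $V_j$ items and at most $C_j+1$ types in each $K_j$, and with utilization at least $\mathrm{OPT}$, can be found in $O(M\log M+MN)$ steps (Theorem 4.1). This is the main theorem. What is new is the one-rule algorithm, which accepts the knapsacks in any order, and its analysis by a single recurrence.
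- If $|U|=\sum_j V_j$, all ratios $V_j/C_j$ are equal, and $\sum_j C_j\ge M+N-1$, then a perfect placement can be found in $O(MN+M\log M+N\log N)$ steps (Theorem 3.1).

Section 2 contains an upper bound on $\mathrm{OPT}$ and the filling procedure. Section 3 treats perfect placements. Section 4, which does not depend on Section 3, proves the main theorem. Section 5 contains concluding remarks.

## 2. Preliminaries

A *step* is an arithmetic operation, a comparison or a list operation. Placements are recorded by the number of items of each type in each knapsack.

**2.1. *An Upper Bound.*** Let $A(k)$ be the total size of the $k$ largest sets, with $A(0)=0$ and $A(k)=|U|$ for $k\ge M$. For $S\subseteq\{1,\dots,N\}$, let

$$B(S)=A\Big(\sum_{j\in S}C_j\Big)+\sum_{j\notin S}V_j .$$

In a legal placement the knapsacks in $S$ together hold at most $\sum_{j\in S}C_j$ types, and every other $K_j$ holds at most $V_j$ items. Hence

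$$\mathrm{OPT}\le B(S)\qquad\text{for every } S. \tag{1}$$

**2.2. *The Window Procedure.*** Unpacked items are kept in a list $R$. Initially $R$ consists of the sets $U_i$ in nonincreasing order of size, followed by infinitely many empty entries, which are not stored. We write $R[i]$ for the number of items in the $i$th entry. The following procedure fills $K_j$ using a window of width $c\ge0$ that starts at position $s\in\{0,1\}$.

> **Window**$(j,c,s)$
>
> 1. Find the least $t\ge s$ such that $R[t+1]+\dots+R[t+c]\le V_j$.
> 2. Place all items of entries $t+1,\dots,t+c$ in $K_j$, and delete these $c$ entries from $R$.
> 3. If $t\ge1$, move items from entry $t$ to $K_j$ until $K_j$ is full or the entry is empty. Entry $t$ keeps its position.

The index $t$ exists because the list ends in empty entries. The knapsack receives at most $V_j$ items, of at most $c+1$ types. Moreover,

$$\text{if } t>s, \text{ then } K_j \text{ is filled completely.} \tag{2}$$

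Indeed, the window at position $t-1$ was rejected, so entries $t,\dots,t+c$ held more than $V_j$ items. At most $M$ entries are stored, so a call takes $O(M)$ steps if the window sum is updated as the window moves.

## 3. Perfect Placement for a Uniform Capacity Ratio

**THEOREM 3.1** (Theorem 3.2 of [7]). *Suppose that $|U|=\sum_jV_j$, that $V_j=rC_j$ for all $j$ and some $r>0$, and that $\sum_jC_j\ge M+N-1$. Then a perfect placement exists and can be found in $O(MN+M\log M+N\log N)$ steps.*

PROOF. Take the knapsacks in nondecreasing order of $C_j$. For each one, call Window$(j,C_j-1,1)$ and then move entry $t$ to its sorted position. This gives a legal placement within the stated time.

When $n$ knapsacks remain, with $D$ compartments in total, let $m=D-n+1$. We maintain the invariant that *exactly $rD$ items are unpacked, and all of them lie in the first $m$ entries of $R$.* It holds initially by assumption.

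Let $K_j$ be the next knapsack. Since $1\le C_j\le D/n$, we have $C_j\le m\le D$ and $(C_j-1)D\le C_jm$. The first $m$ entries are sorted and have average size $rD/m$. Therefore:

(a) the first $C_j$ of them hold at least $C_j\cdot rD/m\ge V_j$ items;

(b) the last $C_j-1$ of them hold at most $(C_j-1)\cdot rD/m\le V_j$ items.

The call fills $K_j$, by (a) if $t=1$ and by (2) if $t>1$. So $r(D-C_j)$ items remain. By (b), the window stops within the first $m$ entries. So the remaining items lie in the first $m-(C_j-1)=(D-C_j)-(n-1)+1$ entries, and the invariant is preserved. At the end $D=0$, and every item is packed. □

REMARK 3.1. The assumption $|U|=\sum_jV_j$ is only a normalization. If there are fewer items, add dummy items to $U_1$; the algorithm then packs all real items. If there are more, first select any $\sum_jV_j$ of them; the algorithm then packs exactly those.

## 4. Dual Approximation for the CMKP

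In this section nothing is assumed about the ratios $V_j/C_j$, or about the relation between $|U|$ and the total volume.

**THEOREM 4.1** (cf. Theorem 4.1 of [7]). *For every instance of the CMKP one can find, in $O(M\log M+MN)$ steps, a placement of at least $\mathrm{OPT}$ items in which each $K_j$ holds at most $V_j$ items, of at most $C_j+1$ types.*

PROOF. Sort the sets once, and call Window$(j,C_j,0)$ for $j=1,\dots,N$. The bounds on volumes, types and running time follow from Section 2.2. By (1), it remains to show that the utilization equals $B(S)$ for some $S$.

For $k\ge0$, let $F_j(k)$ be the number of items that, after the $j$th call, lie in $K_1,\dots,K_j$ or in the first $k$ entries of $R$. Thus $F_0(k)=A(k)$, and the final utilization is $F_N(0)$. Let $t_j$ be the index chosen in the $j$th call. Then

$$F_j(k)=\begin{cases}F_{j-1}(k)+V_j & \text{if } k<t_j,\\[2pt] F_{j-1}(k+C_j) & \text{if } k\ge t_j.\end{cases} \tag{3}$$

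Indeed, if $k<t_j$, then the first $k$ entries are untouched, and $K_j$ is full by (2). If $k\ge t_j$, then the call takes items only from the first $k+C_j$ entries, and deletes $C_j$ of these entries. Their items are now exactly those in $K_j$ and in the first $k$ entries.

Expand $F_N(0)$ by (3) for $j=N,\dots,1$, and let $S$ be the set of indices $j$ at which the second case occurs. Each $j\in S$ adds $C_j$ to the argument, and each $j\notin S$ adds $V_j$ to the value. Hence

$$F_N(0)=A\Big(\sum_{j\in S}C_j\Big)+\sum_{j\notin S}V_j=B(S)\ge \mathrm{OPT}. \qquad\square$$

For example, take sets of sizes $(9,7,4,2,1)$ and knapsacks $(V_j,C_j)=(8,2),(12,1),(3,1)$. The calls choose $t_1=2$, $t_2=0$ and $t_3=1$. They pack $8$, $9$ and $3$ items, and leave the lists $(9,5,1)$, $(5,1)$ and $(3)$. The expansion reads

$$F_3(0)=F_2(0)+3=F_1(1)+3=A(1)+8+3=20,$$

so $S=\{2\}$ certifies that no legal placement does better.

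REMARK 4.1. The proof does not need $R$ to stay sorted, but in fact it does. If $t=t_j\ge1$, the new size of entry $t$ is $R[t]+\dots+R[t+C_j]-V_j$, in terms of the old list. By the choice of $t$, this lies between $R[t+C_j]$ and $R[t]$. Consequently the window sum $F_{j-1}(k+C_j)-F_{j-1}(k)$ is nonincreasing in $k$, and exceeds $V_j$ exactly when $k<t_j$. So (3) always selects the smaller of its two expressions. By induction, the utilization is exactly $\min_S B(S)$, whatever the order of the knapsacks.

As in [7], the extra compartments can be given up at a small loss.

**COROLLARY 4.2.** *A legal placement with utilization at least $\mathrm{OPT}-\sum_jV_j/(C_j+1)$ can be found in $O(M\log M+MN)$ steps. If $C_j\ge b$ for all $j$, its utilization is also at least $\frac{b}{b+1}\,\mathrm{OPT}$.*

PROOF. Take the placement of Theorem 4.1. From each $K_j$ that holds $C_j+1$ types, remove a type with the fewest items. This removes at most a fraction $1/(C_j+1)$ of the contents of $K_j$, which gives both bounds. □

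## 5. Discussion

The main theorem has been reduced to the bound (1) and the recurrence (3). We close with three comments.

- The proof in [7] orders and postpones knapsacks so that the holes in the list merge into one block of largest sets. Recurrence (3) keeps track of all prefixes at once, and the set $S$ is read off afterwards. No control over the holes is needed.
- The algorithm of Section 4 fills $K_j$ without looking at later knapsacks. If the items are known in advance and the knapsacks arrive on-line, the guarantee of Theorem 4.1 therefore holds after every arrival.
- Unit sizes and values are used throughout: the last step of the procedure fills a knapsack exactly, and (1) counts items. We make no claim for other sizes or values.
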